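# Generalized Semi-Infinite Programming with min-type functions: a sharp threshold for generic local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider generalized semi-infinite programs with $n$ decision variables, $m$ index variables and locally bounded index sets, in which $t$ of the constraint functions are minima of several smooth functions. We determine all $(n,m,t)$ for which the Symmetric Reduction Ansatz holds at the local minimizers of generic problems, regardless of the number of constraints and of smooth pieces. If $(m-2)(t-1)\le 1$, it holds for every $n$. Otherwise it holds exactly for $n\le 5$ if $m=3$, and for $n\le 3$ if $m\ge 4$. In each remaining case there is an open set of problems having a local minimizer at a re-entrant corner of the feasible set.

**Keywords** Semi-Infinite Programming · Reduction Ansatz · Genericity · Disjunctive structure · Covering by cones

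**AMS Subject Classification** 90C34 · 90C31 · 90C46 · 52B11

## 1 Introduction and the main result

We study the problem

$$GSIP\colon\ \text{minimize } f(x)\quad\text{s.t.}\quad x\in M:=\{x\in\mathbb R^n\mid g_0(x,y)\ge 0\ \text{for all } y\in Y(x)\},$$

where $Y(x):=\{y\in\mathbb R^m\mid g_k(x,y)\le 0,\ k=1,\dots,s\}$ and the constraint functions are of *min-type*:

$$g_k=\min_{j\in J_k}h_j,\qquad k\in K:=\{0,\dots,s\}.$$

The sets $J_k$ are finite, nonempty and pairwise disjoint, with union $J$. The problem data $f$ and $h_j$, $j\in J$, are of class $C^d$, $d\ge2$. We put

$$t:=\bigl|\{k\in K\mid |J_k|\ge 2\}\bigr|,$$

so that $t=0$ is the smooth case. Minimizing $f$ on the closure $\overline M$ is called $\overline{GSIP}$.

Min-type functions arise in two ways. If several inequalities have to hold on one index set, then $g_0$ is their minimum. This happens in design centering, when the container is given by several inequalities [12, 13]. If the index set has a notch, like an L-shaped body, then one of $g_1,\dots,g_s$ is a minimum.

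Even for smooth data, $M$ may have re-entrant corners [9]. Günzel, Jongen and Stein described $\overline M$ for generic smooth data [3] and introduced the Symmetric Reduction Ansatz [4]. In [5] they proved that this Ansatz holds at every local minimizer of a generic smooth problem. In particular, generic minimizers avoid the re-entrant corners [5, Remark 10]. The closure formula was later obtained under a symmetric Mangasarian–Fromovitz condition [2]. Jongen and Shikhman [10] showed that a nonsmooth version of the Ansatz is generic and stable at all Karush–Kuhn–Tucker points. It allows re-entrant corners, and at minimizers it coincides with the Ansatz of [4]. These results concern $t=0$.

We ask whether generic minimizers still avoid re-entrant corners when the defining functions have kinks of their own. The answer depends on the dimensions in an unexpected way.

The space of data carries the strong $C^c$-topologies, $c\le d$, as in [5]. In particular, the functions $h_j$ are perturbed independently. A set is *generic* if it contains a countable intersection of $C^d$-open and dense sets. By $\mathcal A$ we denote the set of data satisfying the following standard assumption.

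**Assumption A** Every point of $\mathbb R^n$ has a neighborhood $U$ such that $\bigcup_{x\in U}Y(x)$ is bounded.

For $m\ge1$ and $t\ge0$ define

$$n_*(m,t):=\begin{cases}4&\text{if } m\ge4,\ t\ge2,\\ 6&\text{if } m=3,\ t\ge3,\\ \infty&\text{otherwise, that is, if }(m-2)(t-1)\le1.\end{cases}$$

**Theorem 1 (Main result)** *Let $n,m\ge1$ and $t\ge0$.*

(*i*) *Let $n<n_*(m,t)$. For every choice of $s$ and $J_0,\dots,J_s$ with this value of $t$ there is a generic set $\mathcal Y$ with the following property. For data from $\mathcal A\cap\mathcal Y$, each local minimizer of $\overline{GSIP}$ is a Karush–Kuhn–Tucker point at which the Symmetric Reduction Ansatz holds. Near such a point, $\overline M$ is given by finitely many $C^d$-inequalities satisfying the Mangasarian–Fromovitz Constraint Qualification (MFCQ).*

(*ii*) *Let $n\ge n_*(m,t)$. Then there are $s$ and $J_0,\dots,J_s$ with this value of $t$, and a nonempty $C^1$-open set $\mathcal O\subset\mathcal A$, with the following property. For all data from $\mathcal O$, the problem $\overline{GSIP}$ has a strict local minimizer $\bar x\in M$ at which the Symmetric Reduction Ansatz fails and the tangent cone of $\overline M$ is not convex.*

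Local minimizers of $GSIP$ are local minimizers of $\overline{GSIP}$, and $\bar x$ in (ii) belongs to $M$. Hence both assertions also apply to $GSIP$. The case $t=0$ of (i) is the theorem of [5]. A set given by $C^1$-inequalities under MFCQ has convex tangent cones, so the threshold does not depend on how the Ansatz is extended to min-type data.

In terms of design centering, the conclusion of [5] survives for planar bodies with any number of notches. For a three-dimensional body in a container with corners, it survives one notch but can fail with two. In dimension four it can fail with one.

Our transversality argument is a count of degrees of freedom in the spirit of [5]. The new part is a problem of convex geometry. If cones cover $\mathbb R^m$ and their facets are displaced, when can the admissible displacements, taken modulo translations, lie strictly on one side of a hyperplane? Some of our displacements come from regular subdivisions, an idea known from the illumination of space by translated cones; see [7] and the references there. Section 2 contains the definitions and tools, and Theorem 1 is proved in Sect. 3.

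## 2 Preliminaries

### 2.1 Karush–Kuhn–Tucker points and the Symmetric Reduction Ansatz

Put $G:=\max_{k\in K}g_k$ and

$$N(x):=\{y\mid G(x,y)\le0\},\qquad M^{\max}:=\{x\mid G(x,y)\ge0\ \text{for all } y\in\mathbb R^m\}.$$

The set $M^{\max}$ is closed, and

$$\{x\mid N(x)=\emptyset\}\subset M\subset M^{\max}.\tag{1}$$

Let $x\in M^{\max}$ and $y\in N(x)$. The set of *active indices* is

$$A(x,y):=\bigcup_{k\in K}\{j\in J_k\mid h_j(x,y)=g_k(x,y)=0\}.$$

Its nonempty intersections $A_1,\dots,A_r$ with the sets $J_k$ are called *blocks*. Near $(x,y)$ we have

$$G=\max_{1\le k\le r}\ \min_{j\in A_k}h_j .\tag{2}$$

A *transversal* is a set $S$ consisting of one index from each block. By (2), $y$ is a local minimizer of $\max_{j\in S}h_j(x,\cdot)$. Therefore

$$0\in\operatorname{conv}\{D_yh_j(x,y)\mid j\in S\}\quad\text{for every transversal } S.\tag{3}$$

**Definition 2** A *multiplier* at an arbitrary point $(x,y)$ is a vector $\lambda\in\mathbb R^J\setminus\{0\}$ such that $h_j(x,y)=0$ for $j\in\operatorname{supp}\lambda$ and $\sum_j\lambda_jD_yh_j(x,y)=0$. We write $v(\lambda):=\sum_j\lambda_jD_xh_j(x,y)$.

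A point $x\in M^{\max}$ is a *Karush–Kuhn–Tucker (KKT) point* if $Df(x)=\sum_{i=1}^pv(\lambda^i)$ for some $p\ge0$, where $\lambda^i\ge0$ is a multiplier at $(x,y^i)$, $y^i\in N(x)$, with support in $A(x,y^i)$.

A *selection* $\sigma$ chooses an index $\sigma(k)\in J_k$ for every $k\in K$. Replacing each $g_k$ by $h_{\sigma(k)}$ gives smooth data, with associated sets $N_\sigma(x)$ and $M^{\max}_\sigma$. We have $N(x)=\bigcup_\sigma N_\sigma(x)$ and $M^{\max}=\bigcap_\sigma M_\sigma^{\max}$. Consider

$$Q_\sigma(x)\colon\ \min_{(y,z)\in\mathbb R^m\times\mathbb R}z\quad\text{s.t.}\quad h_{\sigma(k)}(x,y)-z\le0,\ k\in K.$$

A minimizer is *nondegenerate* if the Linear Independence Constraint Qualification (LICQ), strict complementarity and the second order sufficient condition hold [8].

**Definition 3** The *Symmetric Reduction Ansatz* holds at $\bar x\in M^{\max}$ if, for every selection $\sigma$ and every $y\in N_\sigma(\bar x)$, the point $(y,0)$ is a nondegenerate minimizer of $Q_\sigma(\bar x)$.

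For $t=0$ these are the notions of [5]. Suppose that Assumption A and the Ansatz hold. We apply the local reduction of [4], see also [5, Sect. 2.2], to each selection. It shows that near $\bar x$ the set $M^{\max}$ is given by finitely many inequalities $z^{\sigma,y}(x)\ge0$, $y\in N_\sigma(\bar x)$. Here $z^{\sigma,y}\in C^d$ is the optimal value of $Q_\sigma(\cdot)$ localized at $y$, and

$$Dz^{\sigma,y}(\bar x)=v(\mu),\tag{4}$$

where $\mu\ge0$ is the Lagrange multiplier of $Q_\sigma(\bar x)$ at $(y,0)$.

### 2.2 The linearized problem

**Definition 4** A *configuration* is a family $a=(a_j)_{j\in A}$ of linear forms on $\mathbb R^m$, together with a partition of the finite set $A$ into blocks $A_1,\dots,A_r$. For $u\in\mathbb R^A$ and $y\in\mathbb R^m$ put

$$\varphi(u,y):=\max_k\min_{j\in A_k}(u_j+a_jy),$$

$$C(a):=\{u\mid\varphi(u,y)\ge0\ \text{for all } y\},\qquad T(a):=\{(a_jy)_{j\in A}\mid y\in\mathbb R^m\}.$$

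The configuration is

- *covering* if the open convex cones $U_k:=\{y\mid a_jy>0,\ j\in A_k\}$ cover $\mathbb R^m\setminus\{0\}$;
- *pointed* if some $\lambda\in T(a)^\perp$ satisfies $\lambda\cdot u>0$ for all $u\in C(a)\setminus T(a)$;
- *in general position* if any $m$ of the forms $a_j$ are linearly independent.

We omit the argument $a$ when it is clear. The set $C$ is a closed cone, not necessarily convex, and $C+T=C$. A covering configuration has rank $m$ and satisfies $\varphi(0,y)\ge c|y|$ for some $c>0$. The covering property is stable under small perturbations.

At $x\in M^{\max}$, $y\in N(x)$ we have the configuration $a_j=D_yh_j(x,y)$, $j\in A(x,y)$. We regard $a$ as a matrix with rows $a_j$, and write $b$ for the matrix with rows $D_xh_j(x,y)$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

**Lemma 5** *Let Assumption A hold, let $\bar x\in M^{\max}$ with $N(\bar x)=\{y^1,\dots,y^p\}$, and let $a^i,b^i$ be the matrices at $(\bar x,y^i)$. Suppose that $\xi\in\mathbb R^n$ satisfies, for each $i$, one of the following conditions.*

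(D1) *$b^i\xi+a^i\eta>0$ for some $\eta\in\mathbb R^m$.*

(D2) *$a^i$ is covering, and $b^i\xi-\varepsilon\mathbf 1\in C(a^i)$ for some $\varepsilon>0$.*

*Then $\bar x+\tau\xi\in M$ for all small $\tau>0$.*

*Proof* By Assumption A, the set $N(x)$ lies in any prescribed neighborhood of $N(\bar x)$ once $x$ is close to $\bar x$. In view of (1), it suffices to show that $G(\bar x+\tau\xi,\cdot)>0$ on a fixed neighborhood of each $y^i$.

Under (D1) there is $c>0$ with $h_j(\bar x+\tau\xi,y+\tau\eta)\ge h_j(\bar x,y)+c\tau$ for all active $j$, all $y$ near $y^i$ and all small $\tau>0$. By (2), $G(\bar x+\tau\xi,y+\tau\eta)\ge G(\bar x,y)+c\tau>0$.

Under (D2) put $u=b^i\xi$. Then $\varphi(\tau u,w)\ge\varepsilon\tau$ and $\varphi(\tau u,w)\ge c|w|-\tau|u|_\infty$. A convex combination of these bounds gives $\varphi(\tau u,w)\ge c'(\tau+|w|)$ with $c'>0$. By (2), $G(\bar x+\tau\xi,y^i+w)=\varphi(\tau u,w)+o(\tau+|w|)$, which is positive for small $\tau>0$ and small $w$. □

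### 2.3 Generic properties

Let $\Omega_p$ be the set of tuples $(x,y^1,\dots,y^p)$ with pairwise distinct $y^i$. The *jet map* assigns to such a tuple the vector $Df(x)$ and the 2-jets of all $h_j$ at all points $(x,y^i)$. Its values lie in a finite-dimensional vector space $W_p$. We use the elementary dimension theory of semialgebraic sets [1].

**Lemma 6** *Let $X\subset W_p$ be semialgebraic with $\dim X<\dim W_p-n-pm$. Then the jet map of generic data avoids $X$.*

*Proof* The closure of $X$ has the same dimension, so we may assume that $X$ is closed. For compact $\Omega'\subset\Omega_p$, the data whose jet map avoids $X$ on $\Omega'$ form a $C^2$-open set.

To show that this set is $C^d$-dense, we may start with $C^\infty$-data [6]. Add polynomials of degree at most $3p+1$, multiplied by compactly supported functions which equal one near the points occurring in $\Omega'$. By Hermite interpolation, the jet is then a submersive function of the tuple (near $\Omega'$) and of the coefficients. The preimage of $X$ is a finite union of manifolds whose dimension is smaller than that of the coefficient space. Hence almost every coefficient vector gives data avoiding $X$ on $\Omega'$.

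Finally, exhaust $\Omega_p$ by countably many compact sets. □

**Lemma 7** *There is a generic set $\mathcal Y$ of data with the following properties. Let $(x,y^1,\dots,y^p)\in\Omega_p$, and let $\lambda^i$ be a multiplier at $(x,y^i)$ for each $i$.*

(*a*) *If $p\ge1$, then $\sum_iv(\lambda^i)\ne0$.*

*Suppose in addition that $Df(x)=\sum_iv(\lambda^i)$, where $p\ge0$.*

(*b*) *There is no multiplier at $(x,y)$ for $y\notin\{y^1,\dots,y^p\}$. Moreover, $h_j(x,y^i)\neq0$ for $j\notin\operatorname{supp}\lambda^i$.*

*For fixed $i$, let $a$ be the configuration $a_j=D_yh_j(x,y^i)$, $j\in A:=\operatorname{supp}\lambda^i$, whose blocks are the nonempty sets $A\cap J_k$. Put $H:=\sum_j\lambda^i_jD_y^2h_j(x,y^i)$.*

(*c*) *Every proper subfamily of $a$ with at most $m$ members is linearly independent, and $H$ is nonsingular on $\bigcap_j\ker a_j$.*

(*d*) *If $a$ has rank $m$ and $\lambda^i\cdot u\ge0$ for all $u\in C(a)$, then $a$ is pointed.*

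*Proof* There are countably many choices of $p$ and of the supports $A^i$. Fix one, and put $\nu:=\sum_i|A^i|$. For fixed multipliers, consider the following linear conditions on the jet:

- $h_j(x,y^i)=0$ for $j\in A^i$ ($\nu$ equations);
- $\sum_j\lambda_j^iD_yh_j(x,y^i)=0$ ($pm$ equations);
- $\sum_iv(\lambda^i)=0$ in the case of (a), and $\sum_iv(\lambda^i)=Df(x)$ otherwise ($n$ equations).

They are independent. The multipliers contribute $\nu$ variables, so the pairs (jet, multipliers) solving the system form a semialgebraic set of dimension $\dim W_p-n-pm$. By Lemma 6, it suffices to show that each violation lowers the dimension of the projection to $W_p$ by at least one.

*ad* (*a*): The system is invariant under a common scaling of the multipliers.

*ad* (*b*): For the first statement, perform the same count with $p+1$ points. The additional multiplier does not enter the last equation, so it can be scaled. A violation of the second statement is one more independent equation.

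*ad* (*c*), (*d*): The triple $(a,\lambda^i,H)$ lies in the manifold

$$Z:=\Bigl\{(a,\lambda,H)\Bigm|\lambda_j\ne0\ \text{for all } j\in A,\ \sum\nolimits_j\lambda_ja_j=0\Bigr\}.$$

The solution set maps onto $Z$ with fibers of constant dimension. So it is enough to see that the violating triples, which form a semialgebraic set, have dimension less than $\dim Z$.

Given $\lambda$, the relation defining $Z$ can be solved for a form outside a prescribed proper subfamily, and the other forms are free. Given $(a,\lambda)$, the symmetric matrix $H$ is free. This settles (c).

For fixed $a$ of rank $m$, the vector $\lambda$ ranges over an open subset of $T(a)^\perp$. If (d) is violated, then $\lambda\cdot u=0$ for some $u\in C(a)\setminus T(a)$. Hence $\lambda$ lies on the boundary, relative to $T(a)^\perp$, of the convex cone of functionals which are nonnegative on $C(a)$. This boundary has lower dimension. □

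### 2.4 Pointed configurations

A covering configuration in which $\operatorname{conv}C$ contains a linear subspace of dimension greater than $m$ is not pointed. Indeed, a functional $\lambda$ as in Definition 4 would vanish on this subspace. Write an element of the subspace outside $T$ as a sum of elements of $C$. Then $\lambda$ vanishes on each summand, so each summand lies in $T$, which is absurd.

The next lemma produces such subspaces. Let $\mathcal L$ be a finite family of auxiliary linear forms. We call $\omega\in\mathbb R^{\mathcal L}$ an *offset*, and put $\omega_{-\ell}:=-\omega_\ell$.

**Lemma 8** *Let $a$ be covering. Suppose that a subspace $E\subset\mathbb R^{\mathcal L}$ with $\dim E>m$ and sets $\Lambda_1,\dots,\Lambda_r\subset\pm\mathcal L$ satisfy the following conditions.*

(L1) *For each $k$, either $A_k=\{j\}$ and $\Lambda_k=\{a_j\}$, or $U_k$ contains every $y\ne0$ with $\ell y\ge0$ for all $\ell\in\Lambda_k$.*

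(L2) *Call $\omega\in E$ admissible if the $r$ polyhedra $\{y\mid\ell y+\omega_\ell\ge0,\ \ell\in\Lambda_k\}$ cover $\mathbb R^m$. Every element of $E$ is a sum of admissible offsets.*

(L3) *For each $\omega\in E\setminus\{0\}$ there is a $k$ such that the numbers $\omega_\ell$, $\ell\in\Lambda_k$, are not all zero, and no two of them have opposite signs.*

*Then $a$ is not pointed.*

*Proof* For $j\in A_k$ we have $a_j=\sum_{\ell\in\Lambda_k}c_{j\ell}\,\ell$ with all $c_{j\ell}>0$. In the second alternative of (L1), this follows by applying Farkas' lemma to $a_j-\varepsilon\sum_{\ell\in\Lambda_k}\ell$ for small $\varepsilon>0$.

Define a linear map $u\colon E\to\mathbb R^A$ by $u_j(\omega):=\sum_{\ell\in\Lambda_k}c_{j\ell}\,\omega_\ell$. It sends admissible offsets into $C$, so $u(E)\subset\operatorname{conv}C$ by (L2). It is injective by (L3). □

**Proposition 9** *Let $a$ be covering, pointed and in general position, with $r\ge m+2$ blocks, of which $q$ have more than one element. Then $|A|-m\ge n_*(m,q)$. In particular, $n_*(m,q)$ is finite.*

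*Proof* The cover $U_1,\dots,U_r$ is minimal. For if $U_k$ could be omitted, then $C$ would contain the subspace $T+\mathbb R^{A_k}$. Its dimension exceeds $m$, because the remaining forms have rank $m$. Thus each $U_k$ contains a *private point*, which lies in no other cone. This already excludes $m=1$.

We exclude four more cases by Lemma 8. In Cases 1, 3 and 4 we list some singleton blocks, whose forms are denoted by $F$. They belong to $\mathcal L$, and their sets $\Lambda_k$ are $\{F\}$. For every other block, $\Lambda_k$ consists of all listed forms $-F$ and of the forms specified below. We put

$$\Gamma:=\{y\mid Fy\le0\ \text{for all listed } F\}.$$

The cones $U_k$ of the other blocks cover $\Gamma\setminus\{0\}$. In (L2) we need only consider points with $Fy+\omega_F<0$ for all listed $F$. In (L3) we need only consider offsets with all $\omega_F=0$.

**Case 1** ($q\le1$) List $r-1$ singleton blocks, use no further forms, and take $E=\mathbb R^{\mathcal L}$. Then $\dim E=r-1>m$, and (L1)–(L3) hold.

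**Case 2** ($m=2$) On the unit circle, the $U_k$ are open arcs of length at most $\pi$. Choose private points $p_k$ and number them counterclockwise, with indices modulo $r$. The arc from $p_k$ to $p_{k+1}$ meets only $U_k$ and $U_{k+1}$. Being connected, it contains a point $w_k\in U_k\cap U_{k+1}$. The closed arc from $w_{k-1}$ to $w_k$ lies in $U_k$, so its length is less than $\pi$. Hence $\sum_kc_kw_k=0$ with suitable $c_k>0$. Put

$$\ell_ky:=c_k\det(w_k,y),\qquad\Lambda_k:=\{\ell_{k-1},-\ell_k\},\qquad E:=\Bigl\{\omega\Bigm|\sum\nolimits_k\omega_{\ell_k}=0\Bigr\}.$$

Then $\dim E=r-1>2$, and (L1) holds. For $\omega\in E$ and any $y$, the numbers $z_k=\ell_ky+\omega_{\ell_k}$ add up to zero. So $z_{k-1}\ge0\ge z_k$ for some $k$, which gives (L2). If (L3) failed for $\omega\ne0$, then all $\omega_{\ell_k}$ would have the same strict sign. This is impossible in $E$.

**Case 3** ($m=3$, $q=2$) Let $A_1,A_2$ be the two large blocks, and list all $r-2\ge3$ others. The cone $\Gamma$ contains the private points of $U_1$ and $U_2$. By general position, it has interior points and contains no line. So it is the cone over a convex polygon $P$. This polygon lies in $U_1\cup U_2$, but in neither of the two cones alone. By convexity, the same is true of $\partial P$.

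Cut $\partial P$, at points other than vertices, into the least possible number of closed arcs each of which lies in $U_1$ or in $U_2$. By minimality, no arc lies in both cones, and the arcs alternate. Denote them by $\gamma_1,\dots,\gamma_{2l}$, where $\gamma_i$ runs from $w_i$ to $w_{i+1}$, the odd arcs lie in $U_1$, and the even arcs lie in $U_2$. All $w_i$ belong to the convex set $U_1\cap U_2$, so no arc is a segment. Hence the $w_i$ lie on distinct edges of $P$.

*Suppose that $l=1$.* Let $L\ne0$ vanish at $w_1$ and $w_2$ and be nonnegative on $\gamma_1$. Put $L$ into $\Lambda_1$ and $-L$ into $\Lambda_2$, and take $E=\mathbb R^{\mathcal L}$. The two halves of $P$ are the convex hulls of $\gamma_1$ and $\gamma_2$, which gives (L1). Conditions (L2) and (L3) are clear, and $\dim E=r-1>3$.

*Suppose that $l\ge2$.* The $w_i$ are the vertices of a convex polygon $P'\subset P$. Let $L_i$ vanish at $w_i$ and $w_{i+1}$ and be positive inside $P'$. Put the even $L_i$ into $\Lambda_1$ and the odd $L_i$ into $\Lambda_2$. The part of $P$ on which all even $L_i$ are nonnegative is the convex hull of the odd arcs, and vice versa. This gives (L1).

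Let $F_i$ be the listed form defining the edge of $P$ through $w_i$. On $P'$ it vanishes only at $w_i$, so $-F_i=\alpha_iL_{i-1}+\beta_iL_i$ with $\alpha_i,\beta_i>0$. Define $E$ by the corresponding equations

$$-\omega_{F_i}=\alpha_i\,\omega_{L_{i-1}}+\beta_i\,\omega_{L_i},\qquad i=1,\dots,2l.\tag{5}$$

Then $\dim E\ge2l\ge4$. If $\omega\ne0$ and all $\omega_F$ vanish, then the $\omega_{L_i}$ alternate strictly in sign. This gives (L3).

For (L2) we claim that $\omega\in E$ is admissible if all $\omega_{L_i}\ge0$ and at most one of them is positive. Let $Fy+\omega_F<0$ for all listed $F$, and put $z_i:=L_iy+\omega_{L_i}$. By (5), $\alpha_iz_{i-1}+\beta_iz_i>0$. Thus both neighbors of a negative $z_i$ are positive.

Assume that $z_i<0$ and $z_{i'}<0$, with $i$ odd and $i'$ even. These indices are not neighbors, so each of the two cyclic paths between them has at least two inner indices. The forms $L_1,\dots,L_{2l}$ span, in this order, the extreme rays of a three-dimensional cone containing no line. Hence the indices $\kappa$ with $L_\kappa y<0$ are cyclically consecutive. They include $i$ and $i'$, and therefore one of the two paths. The first and the last inner index of that path both satisfy $z_\kappa>0>L_\kappa y$. So two of the $\omega_{L_\kappa}$ are positive, a contradiction. Consequently all even or all odd $z_i$ are nonnegative, which proves the claim.

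The translations $(\ell y_0)_{\ell\in\mathcal L}$, $y_0\in\mathbb R^3$, belong to $E$, and they are admissible because $0$ is. Adding the translation by a large multiple of an interior point of $P'$ makes all $\omega_{L_i}$ nonnegative. So every element of $E$ is a sum of a translation and of offsets as in the claim. This proves (L2).

**Case 4** ($m=3$, $r=5$, $q=3$) List the two singleton blocks, and choose coordinates in which their forms are $-y_1$ and $-y_2$. Number the other blocks so that $(0,0,1)\in U_1$ and $(0,0,-1)\in U_2$. Off the third axis, $\Gamma$ consists of the positive multiples of the points $(1-\theta,\theta,\zeta)$, $\theta\in[0,1]$.

In this strip, $U_1$ is the region above a convex function, and $U_2$ is the region below a concave function. The compact set of the remaining points lies in $U_3$, and it contains a private point of $U_3$. Raise the first function slightly and lower the second. We obtain a convex function $\alpha$ and a concave function $\beta$ with

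$$\{\zeta\ge\alpha(\theta)\}\subset U_1,\qquad\{\zeta\le\beta(\theta)\}\subset U_2,\qquad\{\beta(\theta)\le\zeta\le\alpha(\theta)\}\subset U_3,$$

and with $\alpha>\beta$ somewhere. By convexity and symmetry we may assume $\alpha(0)>\beta(0)$. Put $\theta_0:=1$ if $\alpha(1)\ge\beta(1)$. Otherwise let $\theta_0\in(0,1)$ be the zero of $\alpha-\beta$.

Define linear forms by their values on the strip. Let $L_1$ be $\zeta$ minus the chord of $\alpha$ over $[0,\theta_0]$, and let $L_2$ be the chord of $\beta$ over $[0,\theta_0]$ minus $\zeta$. Put $L_1$ into $\Lambda_1$, $L_2$ into $\Lambda_2$, and $-L_1,-L_2$ into $\Lambda_3$. In the strip, the set $\{L_1\le0,\ L_2\le0\}$ is the convex hull of the segments $\beta\le\zeta\le\alpha$ over $\theta=0$ and $\theta=\theta_0$. So it lies in $U_3$.

If $\theta_0=1$, then (L1)–(L3) hold with the four-dimensional space $E=\mathbb R^{\mathcal L}$.

If $\theta_0<1$, let $L_3$ be $\zeta$ minus the chord of $\alpha$ over $[\theta_0,1]$. This chord lies below the chord of $\beta$ over $[\theta_0,1]$. Adding $L_3$ to $\Lambda_1$ and $-L_3$ to $\Lambda_2$ therefore gives (L1). The chords defining $L_1,L_2,L_3$ have a common point. By convexity of $\alpha$ and concavity of $\beta$, the slope of the third lies between the slopes of the other two. Hence $L_3=cL_1-(1-c)L_2$ with $c\in[0,1]$.

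Define the four-dimensional space $E$ by $\omega_{L_3}=c\,\omega_{L_1}-(1-c)\,\omega_{L_2}$. The numbers $z_i=L_iy+\omega_{L_i}$ satisfy the same relation. If $z_1,z_2\le0$, then $y$ lies in the third polyhedron of (L2). Otherwise either $z_1,z_3\ge0$ or $z_2,-z_3\ge0$. So every $\omega\in E$ is admissible. In (L3) we can take $k=3$, unless $\omega_{L_1}$ and $\omega_{L_2}$ have opposite signs. In that case $\omega_{L_3}$ has the sign of $\omega_{L_1}$, and we take $k=1$.

All four cases contradict pointedness. Hence $m\ge3$ and $q\ge2$, so that $|A|\ge r+q\ge m+4$. If $m=3$, then $q\ge3$ and $(r,q)\ne(5,3)$, so that $|A|\ge9=m+6$. □

## 3 Proof of the main result

### 3.1 Proof of assertion (i)

Take data from $\mathcal A\cap\mathcal Y$, with $\mathcal Y$ as in Lemma 7.

*The closure of $M$.* Let $\bar x\in M^{\max}$. By (3), there is a multiplier at $(\bar x,y)$ for each $y\in N(\bar x)$. By Lemma 7(a), the vectors $v(\lambda)$ belonging to distinct points $y$ are linearly independent. Hence $N(\bar x)=\{y^1,\dots,y^p\}$ with $p\le n$. Put $A^i:=A(\bar x,y^i)$. Again by Lemma 7(a), the linear map

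$$(\xi,\eta^1,\dots,\eta^p)\mapsto(b^i\xi+a^i\eta^i)_{i=1,\dots,p}\in\prod_i\mathbb R^{A^i}\tag{6}$$

is surjective. In particular, some $\xi_0$ satisfies (D1) for all $i$, and Lemma 5 yields $\bar x\in\overline M$. Together with (1), this gives $\overline M=M^{\max}$.

*The KKT condition.* Now let $\bar x$ be a local minimizer. By Lemma 5, $Df(\bar x)\xi\ge0$ whenever all components in (6) are positive. By surjectivity and continuity, this remains true when they are nonnegative. Farkas' lemma provides $\lambda^i\in\mathbb R^{A^i}$, $\lambda^i\ge0$, such that

$$Df(\bar x)\xi=\sum_i\lambda^i\cdot(b^i\xi+a^i\eta^i)\quad\text{for all }\xi,\eta^1,\dots,\eta^p.\tag{7}$$

Thus $\bar x$ is a KKT point.

Apply Lemma 7(b) to the nonzero $\lambda^i$. It shows that no $\lambda^i$ vanishes, that $\operatorname{supp}\lambda^i=A^i$, and that $h_j(\bar x,y^i)\ne0$ for $j\notin A^i$. So if $y^i\in N_\sigma(\bar x)$, then the active constraints of $Q_\sigma(\bar x)$ at $(y^i,0)$ form a transversal of $A^i$.

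*Nondegeneracy.* Fix $i$, and let $r$ be the number of blocks of $A^i$.

**Case 1** ($|A^i|\le m$) By (3), every transversal is linearly dependent. By Lemma 7(c), it must equal $A^i$. The relations among the $a^i_j$ are the multiples of $\lambda^i>0$. This gives LICQ and strict complementarity for $Q_\sigma(\bar x)$. The second order necessary condition says that $H$ is positive semidefinite on $\bigcap_j\ker a^i_j$. By Lemma 7(c) it is positive definite there. Hence $(y^i,0)$ is nondegenerate.

**Case 2** ($|A^i|\ge m+1$) By Lemma 7(c), $a^i$ is in general position. Hence every convex combination in (3) involves at least $m+1$ forms, and $r\ge m+1$.

The configuration $a^i$ is covering. Indeed, if $y$ lies in no $U_k$, then $a^i_jy\le0$ on some transversal. By (3), at least $m+1$ of these forms vanish at $y$, so $y=0$.

If $r=m+1$, then each transversal has a relation which is unique up to scaling and strictly positive. So $Q_\sigma(\bar x)$ has $m+1$ independent active constraints in $\mathbb R^{m+1}$, all with positive multipliers. Again $(y^i,0)$ is nondegenerate.

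Assume that $r\ge m+2$. Let $u\in C(a^i)$ and $\varepsilon>0$. Choose a point at which the map (6) has $i$-th component $u+\varepsilon\mathbf 1$ and all other components $\varepsilon\mathbf 1$. Its $\xi$ satisfies (D2) at $y^i$ and (D1) at the other points, so $Df(\bar x)\xi\ge0$ by Lemma 5. Letting $\varepsilon\to0$ in (7), we obtain $\lambda^i\cdot u\ge0$. By Lemma 7(d), $a^i$ is pointed.

At most $t$ blocks of $A^i$ have more than one element, and $n_*$ is nonincreasing in its second argument. Surjectivity of (6) and Proposition 9 now give

$$n\ge|A^i|-m\ge n_*(m,t),$$

contrary to the hypothesis.

So the Symmetric Reduction Ansatz holds at $\bar x$. By (4) and (D1), all reducing functions have a positive derivative in the direction $\xi_0$, which is MFCQ. □

### 3.2 Proof of assertion (ii)

We first establish three facts about configurations.

**Lemma 10** *If $a$ is covering and $r\ge m+2$, then $C$ is not convex.*

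*Proof* Fix a transversal $S$, and put $T_S:=\{(a_jy)_{j\in S}\mid y\in\mathbb R^m\}\subset\mathbb R^S$. Let $u^0$ be $0$ on $S$ and $1$ elsewhere. For small $w\in\mathbb R^S$ we have

$$u^0+w\notin C\iff w\in T_S-\mathbb R^S_{>0}.\tag{8}$$

The implication from right to left is clear. Conversely, if $\varphi(u^0+w,y)<0$, then $c|y|<|w|_\infty$. So $1+a_jy>0$ for all $j$, and the negative value in each block is attained on $S$.

Since $a$ is covering, Stiemke's theorem gives $\mu>0$ orthogonal to $T_S$. Since $r-m\ge2$, there is $w\notin T_S$ with $\mu\cdot w=0$. Then $w$ and $-w$ lie outside the closed cone $T_S-\mathbb R^S_{\ge0}$. So do $\pm w-\delta\mathbf 1$ for small $\delta>0$, whereas their midpoint lies in $T_S-\mathbb R^S_{>0}$. Scale these points down and apply (8). □

**Lemma 11** *Let $a$ have rank $m$ and be pointed, with functional $\lambda$. Let $b$ be an injective matrix whose range is complementary to $T(a)$, and put $\pi:=\lambda^\top b$. If $(a',b',\pi')$ is close to $(a,b,\pi)$, then*

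$$\xi\ne0,\quad b'\xi\in C(a')\quad\Longrightarrow\quad\pi'\xi>0.$$

*In particular, all configurations close to $a$ are pointed.*

*Proof* The conditions $|\xi|=1$, $b'\xi\in C(a')$, $\pi'\xi\le0$ define a closed set of tuples $(\xi,a',b',\pi')$. It contains no tuple with $(a',b',\pi')=(a,b,\pi)$. The implication follows from the compactness of the sphere. For the last statement, use the functional which vanishes on $T(a')$ and maps $b\xi$ to $\pi\xi$. □

**Lemma 12** *If $n\ge n_*(m,t)$, then there is a covering and pointed configuration on $\mathbb R^m$ with $|A|=n+m$, with $r\ge m+2$ blocks, and with $q\le t$ blocks having more than one element.*

*Proof* We use the following observation. Suppose that $\sum_{j\in I}\mu_ja_j=0$, where all $\mu_j>0$, the set $I$ contains at most one index from each block, and the forms $a_j$, $j\in I$, have rank $|I|-1$. Suppose also that there is a point $w$ at which these forms vanish, while every block not meeting $I$ contains a form that is negative at $w$. Then

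$$\sum_{j\in I}\mu_ju_j\ge0\quad\text{for all } u\in C.\tag{9}$$

For if the sum is negative, then some $y$ satisfies $u_j+a_jy<0$ for all $j\in I$. Hence $\varphi(u,y+Rw)<0$ for large $R$.

If $|A|-m$ functionals of type (9) are linearly independent and $a$ has rank $m$, then their common kernel is $T$. Their sum then shows that $a$ is pointed.

*The case $(n,m,t)=(4,4,2)$.* Take the six blocks

$$\{y_1,y_2\},\qquad\{y_3,y_4\},\qquad\{F_{ij}\}\ \text{with } F_{ij}:=-y_i-y_j\quad(i=1,2;\ j=3,4).$$

For the relation $y_i+y_j+F_{ij}=0$, let $w$ have $w_i=w_j=0$ and the other two coordinates equal to $1$. The other three forms $F$ are negative at $w$. The four resulting functionals are independent, so the configuration is pointed.

Now add $\varepsilon(y_1+\dots+y_4)$ to the four forms in the first two blocks. For small $\varepsilon>0$, the configuration remains pointed by Lemma 11. To see that it becomes covering, let $y\ne0$ satisfy $F_{ij}y\le0$ for all $i,j$. Then $y_1+\dots+y_4\ge0$, and one of $\min(y_1,y_2)$, $\min(y_3,y_4)$ is nonnegative. If the sum is positive, we are done. Otherwise $y$ is a nonzero multiple of $(1,1,-1,-1)$, and one of the two minima is positive.

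*The case $(n,m,t)=(6,3,3)$.* With indices modulo $3$, put

$$F_i:=-y_i,\qquad L_i:=4y_{i-1}-2y_i+y_{i+1},\qquad L_i':=y_{i-1}-2y_i+4y_{i+1}.$$

Take the six blocks $\{F_i\}$ and $\{L_i,L'_{i-1}\}$. Projectively, the $L_i$ and the $L_i'$ bound two triangles inscribed in the triangle $\{y\ge0\}$. We have

$$2L_i+L_{i+1}+9F_{i-1}=0,\qquad L_i'+2L_{i+1}'+9F_{i-1}=0.\tag{10}$$

Let $i=1$. For the first relation take $w=(1,2,0)$, where $L_2',F_1,F_2$ are negative. For the second take $w=(2,1,0)$, where $L_1,F_1,F_2$ are negative. The other values of $i$ follow by cyclic symmetry. The six functionals are independent, since their coefficients at the $L_i$ and at the $L'_i$ form two circulant matrices of determinant $9$. So the configuration is pointed.

For $y\ge0$, the relations (10) show that at most one $L_i$ and at most one $L'_i$ is negative. Hence both forms of one of the three large blocks are nonnegative. Adding $\varepsilon(y_1+y_2+y_3)$ to all $L_i$ and $L_i'$, with small $\varepsilon>0$, therefore gives a covering configuration. It is pointed by Lemma 11.

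*Raising $m$.* Replace a singleton block $\{F\}$ by the two singleton blocks $\{F\pm y_{m+1}\}$. The new configuration is covering. Its sets $C$ and $T$ are the preimages of the old ones under the linear map that averages the two new coordinates of $u$. So it is pointed. The numbers $|A|-m$, $r-m$ and $q$ are unchanged.

*Raising $n$.* In a block with more than one element, replace an index $j$ by two indices $j',j''$ carrying the same form. The covering property, $r$ and $q$ are unchanged, and $|A|$ grows by one. A vector $u$ belongs to the new cone exactly if $\tilde u$ belongs to the old one, where $\tilde u_j:=\min(u_{j'},u_{j''})$ and the other coordinates agree.

The covering property implies that the $j$-th unit vector lies in $C\setminus T$ for the old configuration. Hence $\lambda_j>0$. Give the weight $\lambda_j/2$ to each of $j'$ and $j''$. The new functional has the value $\lambda\cdot\tilde u+\tfrac12\lambda_j|u_{j'}-u_{j''}|$, so the new configuration is pointed.

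These two operations reach all required $(n,m)$. □

Let $a$ be given by Lemma 12, and let $b,\pi$ be as in Lemma 11. Put

$$f(x):=\pi x,\qquad h_j(x,y):=b_jx+a_jy\quad(j\in A),$$

and use the $r$ blocks of $A$ as $J_0,\dots,J_{r-1}$. Add the smooth function $g_r:=|y|^2-1$. Add $t-q$ further functions $g_k$, each the minimum of two functions identically equal to $-1$.

Let $\mathcal O$ be a $C^1$-open neighborhood of these data in which all values and first derivatives are perturbed by less than a small constant. Because of $g_r$, we have $\mathcal O\subset\mathcal A$.

Take data from $\mathcal O$. The unperturbed map $(x,y)\mapsto(h_j(x,y))_{j\in A}$ is a linear isomorphism. By the contraction principle, the perturbed map has a zero $(\bar x,\bar y)$ near the origin. The derivatives $(a',b',\pi')$ at this point are close to $(a,b,\pi)$. In particular, $a'$ is covering and $(\xi,\eta)\mapsto b'\xi+a'\eta$ is an isomorphism.

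For some small $\delta<c$ we have $|h_j(\bar x,y)-a_j(y-\bar y)|\le\delta|y-\bar y|$ for all $y$ and all $j\in A$. Hence $G(\bar x,y)\ge(c-\delta)|y-\bar y|$. It follows that $\bar x\in M^{\max}$, $N(\bar x)=\{\bar y\}$ and $A(\bar x,\bar y)=A$. Since $g_0(\bar x,\bar y)=0$, we also have $\bar x\in M$.

We claim that the (Bouligand) tangent cone of $\overline M$ at $\bar x$ is

$$\{\xi\mid b'\xi\in C(a')\}.\tag{11}$$

Choose $\xi_1$ with $b'\xi_1\in\mathbf 1+T(a')$. If $\xi$ belongs to (11), then $\xi+\varepsilon\xi_1$ satisfies (D2) for all $\varepsilon>0$. So $\xi$ is tangent, by Lemma 5 and the closedness of the tangent cone.

If $\xi$ does not belong to (11), then $\varphi(b'\xi,\eta)<0$ for some $\eta$, with $\varphi$ formed from $a'$. By (2), $G(\bar x+\tau\xi',\bar y+\tau\eta)<0$ for all $\xi'$ near $\xi$ and all small $\tau>0$. Since $\overline M\subset M^{\max}$, the vector $\xi$ is not tangent.

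By Lemma 11, $Df(\bar x)$ is positive on all nonzero tangent vectors. So $\bar x$ is a strict local minimizer. The cone (11) is linearly isomorphic to $C(a')/T(a')$, which is not convex by Lemma 10. Finally, each problem $Q_\sigma(\bar x)$ has $r\ge m+2$ active constraints at $(\bar y,0)\in\mathbb R^{m+1}$. This violates LICQ, so the Symmetric Reduction Ansatz fails. □

**Remark 13** A variant of the four-dimensional configuration can be solved in closed form. Take $g_0=\min(y_1,y_2)$, $g_1=\min(y_3,y_4)$, and the four smooth functions

$$x_{ij}-y_i-y_j+\tfrac16(y_1+\dots+y_4),\qquad i=1,2;\ j=3,4.$$

For the selection $(y_1,y_3)$, the nonnegative relations among the $y$-gradients give $(x_{13},x_{14},x_{23},x_{24})$ weights proportional to $(4+\theta,1-\theta,1-\theta,\theta)$, $0\le\theta\le1$. By the theorem of the alternative and symmetry, $M^{\max}$ is given by

$$\max\{4x_{ij}+x_{i'j}+x_{ij'},\ 5x_{ij}+x_{i'j'}\}\ge0\quad\text{for all } i,j,$$

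where $i'$ and $j'$ denote the other indices. Put $\rho=x_{13}+x_{24}$ and $\rho'=x_{14}+x_{23}$. If $\rho\ge\rho'$, then adding the inequalities in pairs gives $\rho\ge0$ and $2\rho'+\rho\ge0$. The case $\rho'\ge\rho$ is symmetric. It follows that the origin is the unique minimizer of $\sum x_{ij}$ on this cone. The cone contains $(-1,3,3,0)$ and $(-1,0,0,6)$, but not their midpoint.

**Remark 14** In the smooth case, the nonsmooth Ansatz of [10] is stable as well as generic. We have not examined whether, for $t\ge1$, the set $\mathcal Y$ in Theorem 1(i) can be chosen $C^2$-open.

## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Guerra-Vázquez, F., Jongen, H.Th., Shikhman, V.: General semi-infinite programming: symmetric Mangasarian–Fromovitz constraint qualification and the closure of the feasible set. SIAM J. Optim. **20**, 2487–2503 (2010)
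3. Günzel, H., Jongen, H.Th., Stein, O.: On the closure of the feasible set in Generalized Semi-Infinite Programming. CEJOR **15**, 271–280 (2007)
4. Günzel, H., Jongen, H.Th., Stein, O.: Generalized semi-infinite programming: the Symmetric Reduction Ansatz. Optim. Lett. **2**, 415–424 (2008)
5. Günzel, H., Jongen, H.Th., Stein, O.: Generalized Semi-Infinite Programming: on generic local minimizers. J. Glob. Optim. **42**, 413–421 (2008)
6. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
7. Jaume, R., Rote, G.: Recursively-regular subdivisions and applications. arXiv:1310.4372 (2013)
8. Jongen, H.Th., Jonker, P., Twilt, F.: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht (2000)
9. Jongen, H.Th., Rückmann, J.-J., Stein, O.: Generalized semi-infinite optimization: a first order optimality condition and examples. Math. Program. **83**, 145–158 (1998)
10. Jongen, H.Th., Shikhman, V.: Generalized semi-infinite programming: the Nonsmooth Symmetric Reduction Ansatz. SIAM J. Optim. **21**, 193–211 (2011)
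11. Shikhman, V.: Topological Aspects of Nonsmooth Optimization. Springer, New York (2012)
12. Stein, O.: Bi-level Strategies in Semi-infinite Programming. Kluwer, Boston (2003)
13. Stein, O.: A semi-infinite approach to design centering. In: Dempe, S., Kalashnikov, V. (eds.) Optimization with Multivalued Mappings, pp. 209–228. Springer (2006)
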